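\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\MQ}{\mathcal{M}_0^{\mathrm{QNS}}}
\newcommand{\ME}{\mathcal{M}_0^{\mathrm{SE}}}
\newcommand{\PQ}{\mathcal{P}^{\mathrm{QNS}}}
\newcommand{\PE}{\mathcal{P}^{\mathrm{SE}}}

\begin{document}

\title{Quantum non-signalling versus entanglement assistance:\\
the sharp one-shot zero-error threshold for qudit channels}
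\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Park and Lee proved that the one-shot zero-error classical capacities
assisted by quantum non-signalling correlations and by shared entanglement,
$\MQ$ and $\ME$, agree for qubit channels.
We extend their theorem to channels whose input and output
have any common dimension $d\ge2$.
The values of $\MQ$ are exactly $1,2,\dots,(d-1)^2+1$ and $d^2$,
and if $\MQ>(d-1)^2$, then the channel is unital and $\ME=\MQ$.
The threshold is sharp:
every value from $2$ to $(d-1)^2$ occurs with $\ME<\MQ$,
and every value up to $d(d-2)$ occurs with $\ME=1$.
For $d=2$ we also remove the zero-error assumption.
For one use of a qubit channel and any number of equiprobable messages,
the two resources give the same optimal success probability,
which we find in closed form.
\end{abstract}

\maketitle

\section{Introduction}

The one-shot zero-error capacity counts the messages
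that a single use of a channel can carry with certainty~\cite{Shannon56}.
It depends on the correlations available to the sender and the receiver.
Shared entanglement can raise it~\cite{CLMW10,Duan09},
and non-signalling correlations can raise it further,
already for classical channels~\cite{CLMW11}.
Duan and Winter~\cite{DW16} studied assistance by
quantum non-signalling (QNS) correlations, which include both resources,
and expressed the resulting capacity $\MQ$ by a semidefinite program (SDP).
This gives a computable upper bound on the entanglement-assisted capacity $\ME$,
and one would like to know when the bound is attained.

Park and Lee~\cite{PL16} answered this question for qubit channels.
They showed that $\MQ=\ME\in\{1,2,4\}$,
and that the value is $1$ for every nonunital qubit channel.
Other work on QNS assisted zero-error communication treats
activation by a noiseless channel~\cite{DWa15}
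and upper bounds on the asymptotic capacity~\cite{LL26}.
When errors are allowed, the two resources have been compared
through approximation ratios for the success probability.
The ratio $1-1/e$ holds for classical channels~\cite{BF18}
and for measurement channels~\cite{OB25},
and Ref.~\cite{OB25} gives a dimension-dependent ratio for general channels.

Here we strengthen the theorem of Park and Lee in two directions.
Throughout, a {\em qudit channel} has input and output
of the same dimension $d\ge2$, and a qubit channel has $d=2$.

Our main result, Theorem~\ref{Thm:main}, holds for all $d$.
It lists the possible values of $\MQ$,
and shows that such a value forces $\ME=\MQ$ if and only if it is
\[
1,\qquad (d-1)^2+1,\qquad\text{or}\qquad d^2.
\]
Only unital channels reach the last two values.
For $d=2$ these three numbers exhaust the possible values,
which is the result of Ref.~\cite{PL16}.
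For $d\ge3$ there are channels with $\MQ=d(d-2)$ and $\ME=1$,
and for $d\ge4$ no larger value of $\MQ$ is compatible with $\ME=1$.

The second result, Theorem~\ref{Thm:qubit}, concerns one use of a qubit channel
with equiprobable messages.
It shows that entanglement matches QNS correlations at every error probability,
and that one maximally entangled pair of qubits is enough.

Section~\ref{sec:gap} determines the largest values of the SDP.
Section~\ref{sec:main} contains the comparison with shared entanglement,
and Section~\ref{sec:conclusion} gives examples and open questions.

\section{The largest one-shot QNS assisted zero-error capacities of qudit channels}
\label{sec:gap}

Let $\cN$ be a qudit channel from $A$ to $B$, and put $n=d-1$.
For an operator $X:A\to B$ we write
$\ket X=\sum_a\ket a\otimes X\ket a$, so that
\[
(S^\top\otimes H)\ket X=\ket{HXS},\qquad \Tr_A\ket X\bra X=XX^\dagger .
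\]
If $E_i$ are Kraus operators of $\cN$,
its Choi matrix is $J=\sum_i\ket{E_i}\bra{E_i}$
and its Kraus operator space is $K=\Span\{E_i\}$.
The norm $\|\cdot\|$ is the Euclidean or Hilbert--Schmidt norm.
The letter $P$ always denotes a projection of rank $n$, and $Q=I-P$.

We start from the formula of Duan and Winter~\cite[Theorem~1]{DW16}.

\begin{Lem}\label{Lem:SDP}
$\MQ(\cN)=\lfloor\Upsilon(\cN)\rfloor$,
where $\Upsilon(\cN)$ is the maximum of $\Tr S$ over all pairs $(U,S)$ such that
\begin{align}
&0\le U\le S^\top\otimes I,\qquad \Tr_AU=I, \label{eq:cons1}\\
&U\ket E=\ket{ES}\quad\text{for all }E\in K. \label{eq:cons2}
\end{align}
\end{Lem}

In Ref.~\cite{DW16} the last constraint says that $S^\top\otimes I-U$
has zero trace against the projection onto the support of $J$.
The two forms are equivalent because this operator is positive semidefinite.

For a pair satisfying~(\ref{eq:cons1}), define
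\begin{gather*}
T=\Tr S,\qquad \langle X,X'\rangle_S=\Tr X^\dagger X'S,\\
\cK=\{X:\ U\ket X=\ket{XS}\}.
\end{gather*}
Thus $\cK$ is the kernel of $S^\top\otimes I-U$,
and the pair is feasible for $\cN$ when $K\subseteq\cK$.
In that case we choose linearly independent Kraus operators $E_1,\dots,E_k$
and mix them unitarily so that
\[
\langle E_i,E_j\rangle_S=r_i\delta_{ij},\qquad r_1\ge\dots\ge r_k\ge0 .
\]
Trace preservation gives $\sum_ir_i=T$.
For $r_i>0$ we set $Y_i=E_iS/\sqrt{r_i}$,
and sums involving $Y_i$ run over these indices.

\begin{Lem}\label{Lem:Bessel}
Let $(U,S)$ satisfy~(\ref{eq:cons1}),
and let $X_1,\dots,X_l\in\cK$ be orthonormal for $\langle\cdot,\cdot\rangle_S$.
Then $\sum_iX_iS^2X_i^\dagger\le I$, with equality if $\rank U\le l$.
If the pair is feasible for $\cN$, then
\begin{equation}\label{eq:basic}
\sum_iY_iY_i^\dagger\le I,\qquad S^2=\sum_ir_iY_i^\dagger Y_i\le TI,
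\end{equation}
and $T\le(\rank S)^2$.
\end{Lem}
\begin{proof}
On $\cK$ we have $\bra XU\ket{X'}=\langle X,X'\rangle_S$.
Hence the vectors $U^{1/2}\ket{X_i}$ are orthonormal and lie in the range of $U$.
Conjugating the projection onto their span by $U^{1/2}$ gives
$\sum_i\ket{X_iS}\bra{X_iS}\le U$, with equality if they span that range.
The first claim follows by tracing out $A$,
and it implies the first inequality in~(\ref{eq:basic}).

Next, $S^2=\sum_iSE_i^\dagger E_iS$, and $E_iS=0$ when $r_i=0$.
Since each $Y_i$ is a contraction, this gives the second part of~(\ref{eq:basic}).
Finally, $T=\Tr S\le\sqrt T\,\rank S$.
\end{proof}

\subsection{A matrix inequality}

The next lemma will be applied when $\cK$ contains the identity
and one further independent operator.

\begin{Lem}\label{Lem:matrix}
Let $d\ge3$, and let $S>0$ and $Y$ be $d\times d$ matrices with
$T=\Tr S\ge n^2+1$ and
\begin{gather}
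\Tr Y=0,\qquad \Tr YS^{-1}Y^\dagger=1, \label{eq:Y1}\\
S^2/T+YY^\dagger\le I. \label{eq:Y2}
\end{gather}
Then $S=nP+Q$ for some $P$, and $Y\in\Span\{P,Q\}$.
In particular, $T=n^2+1$.
\end{Lem}
\begin{proof}
Replacing $(S,Y)$ by $(\theta S,\sqrt\theta\,Y)$ with $0<\theta\le1$
preserves~(\ref{eq:Y1}) and multiplies the left side of~(\ref{eq:Y2}) by $\theta$.
We may therefore assume $T=n^2+1$,
provided we also show that the left side of~(\ref{eq:Y2})
then has a diagonal entry equal to $1$, which forces $\theta=1$.

Take $S=\diag(s_1,\dots,s_d)$ with $s_1\ge\dots\ge s_d$, and put
\[
\mu=s_n,\qquad \nu=s_d,\qquad T'=T-\nu,\qquad \tau=\sqrt T .
\]
By~(\ref{eq:Y2}), $s_a\le\tau$ for all $a$.

(Step 1) We claim that
\begin{equation}\label{eq:sep}
\mu T>2\nu T' .
\end{equation}
By~(\ref{eq:Y2}), the ordered eigenvalues of $Y^\dagger Y$
are at most those of $I-S^2/T$.
Von Neumann's trace inequality and~(\ref{eq:Y1}) give
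$1\le\sum_a(1-s_a^2/T)/s_a$, that is,
\begin{equation}\label{eq:harm}
\sum_a 1/s_a\ge2 .
\end{equation}
With $h=d-\tau\in(0,1)$ we also have
\begin{equation}\label{eq:munu}
\mu+\nu\ge T-(n-1)\tau=\tau(2-h).
\end{equation}

Suppose that~(\ref{eq:sep}) fails, and first let $n\ge3$.
Then $\mu<2\nu$, so $3\nu>\tau(2-h)$.
Summing $1/s_a\le1/\tau+(\tau-s_a)/(\nu\tau)$ over $a$ yields
\[
\sum_a\frac1{s_a}\le1+\frac h\tau+\frac h\nu
<1+\frac1\tau\Big(h+\frac{3h}{2-h}\Big).
\]
For $n=3$ the last bracket equals $3<\sqrt{10}=\tau$,
and for $n\ge4$ it is less than $4<\tau$.
This contradicts~(\ref{eq:harm}).

If $n=2$, then $T=5$, and the failure of~(\ref{eq:sep})
together with~(\ref{eq:munu}) gives $3\nu-2\nu^2/5\ge5-\sqrt5>2.76$.
Hence $\nu>1.07$.
Since $s_1\le\sqrt5<2.24$, the vector $(s_1,s_2,s_3)$
is majorized by $(2.24,\,1.69,\,1.07)$.
Convexity of $1/s$ gives $\sum_a1/s_a<1.98$,
again contradicting~(\ref{eq:harm}).
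Thus~(\ref{eq:sep}) holds.

(Step 2) Put $\zeta_a=Y_{aa}$, $o_b=\sum_{a\ne b}|Y_{ba}|^2$,
and $y_a=(s_a/\tau,\zeta_a)\in\mathbb C^2$.
The diagonal of~(\ref{eq:Y2}) reads
\begin{equation}\label{eq:rows}
\|y_b\|^2+o_b\le1\qquad(1\le b\le d).
\end{equation}
For $a\le n$ let $\delta_a=\zeta_a+s_a\zeta_d/T'$, and set
\[
\Delta=\sum_{a\le n}|\delta_a|^2,\quad
o=\sum_{b\le n}o_b,\quad
\epsilon=\frac{\nu T'}{T}-|\zeta_d|^2 .
\]
Since $\sum_{a\le n}\zeta_a=-\zeta_d$, the normalization in~(\ref{eq:Y1}) becomes
\[
1=\frac{T|\zeta_d|^2}{\nu T'}+\sum_{a\le n}\frac{|\delta_a|^2}{s_a}
+\sum_{a\ne b}\frac{|Y_{ba}|^2}{s_a}.
\]
Here $s_a\ge\nu$ always, and $s_a\ge\mu$ for $a\le n$. Therefore
\begin{equation}\label{eq:eps}
0\le\epsilon\le\frac{T'}T\Big(o+\frac\nu\mu(\Delta+o_d)\Big).
\end{equation}

Let $f=\sum_{a\le n}y_a=(T'/\tau,-\zeta_d)$.
The definition of $\epsilon$ gives
\begin{equation}\label{eq:norms}
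\|f\|^2=T'-\epsilon,\qquad \|y_d\|^2=\nu-\epsilon .
\end{equation}
For $a\le n$, the component of $y_a$ orthogonal to $f$ has squared length
\[
\frac{|\det(f,y_a)|^2}{\|f\|^2}
=\frac{T'^2|\delta_a|^2}{T\|f\|^2}\ge\frac{T'}T|\delta_a|^2 .
\]
We apply the Cauchy--Schwarz inequality to the components along $f$
and use~(\ref{eq:rows}), which gives
\begin{equation}\label{eq:f}
\|f\|^2\le n\Big(n-o-\frac{T'}T\Delta\Big).
\end{equation}

By~(\ref{eq:norms}), $T=\|f\|^2+\|y_d\|^2+2\epsilon$.
Inserting (\ref{eq:rows}), (\ref{eq:eps}) and (\ref{eq:f}), we obtain
\begin{align*}
T\le{}& n^2+1-\Big(n-\frac{2T'}T\Big)o
-\frac{T'}T\Big(n-\frac{2\nu}\mu\Big)\Delta\\
&-\Big(1-\frac{2\nu T'}{\mu T}\Big)o_d .
\end{align*}
The first bracket is positive since $n\ge2$ and $T'<T$.
The third is positive by~(\ref{eq:sep}).
So is the second, since~(\ref{eq:sep}) and $T'\ge2T/3$ give $2\nu/\mu<3/2$.

As $T=n^2+1$, we conclude that $o=\Delta=o_d=0$.
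Hence $Y$ is diagonal and $\epsilon=0$.
Now $T'=\|f\|^2\le n^2$ and $\nu=\|y_d\|^2\le1$ must both be equalities.
Vectors $y_1,\dots,y_n$ of length at most $1$ whose sum has length $n$ are all equal.
This gives the stated form of $S$ and $Y$,
and $\|y_d\|^2=1$ is the required diagonal entry.
\end{proof}

\subsection{Nonunitary channels}

In general $\cK$ need not contain a unitary.
We get around this by maximizing over all nonunitary channels at once.
The proof treats $\Tr JU$ as a bilinear function of $J$ and $U$,
as in the alternating optimization of encoders and decoders
by Reimpell and Werner~\cite{RW05}.

\begin{Thm}\label{Thm:gap}
Let $d\ge3$, and let $\cN$ be a nonunitary qudit channel.
Then $\Upsilon(\cN)\le(d-1)^2+1$.
If equality holds, then $K=\Span\{WP,WQ\}$ for some unitary $W$ and some $P$.
\end{Thm}
\begin{proof}
Let $\cU=\{U\ge0:\Tr_AU=I\}$.
For $U\in\cU$, SDP duality (see Ref.~\cite{KRS09}) gives
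\begin{equation}\label{eq:dual}
v(U):=\max_J\Tr JU=\min\{\Tr S:\ S^\top\otimes I\ge U\},
\end{equation}
where $J$ ranges over the Choi matrices of all qudit channels.
The function $v$ is continuous.
Call $(U,S)$ an {\em optimal pair} if $S$ attains the minimum.
For such a pair, a channel attains the maximum
exactly when its Kraus operators lie in $\cK$.
Conversely, a pair that is feasible for some channel has $\Tr JU=\Tr S$,
and so it is optimal.

Call an optimal pair {\em degenerate} if $\dim\cK\ge2$.
The degenerate pairs form a closed and bounded set.
Assume that $\Upsilon(\cN)\ge n^2+1$.
A pair attaining $\Upsilon(\cN)$ is degenerate, since $\dim K\ge2$.
Let $(U,S)$ be any degenerate pair for which $T=\Tr S$ is as large as possible.
Then $T\ge\Upsilon(\cN)\ge n^2+1$, and $S>0$ by Lemma~\ref{Lem:Bessel}.

We will prove that $T=n^2+1$ and that $\cK$ has the form $\Span\{WP,WQ\}$.
The pair attaining $\Upsilon(\cN)$ is then itself a maximizer,
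and the theorem follows.
There are two cases: (Case~1) $\cK$ contains a unitary, and (Case~2) it does not.

(Case 1)
After a unitary rotation of $B$ we may assume $I\in\cK$.
Let $X\in\cK$ satisfy $\langle I,X\rangle_S=0$ and $\langle X,X\rangle_S=1$.
Such an $X$ exists by degeneracy, and $Y=XS$ satisfies~(\ref{eq:Y1}).
Lemma~\ref{Lem:Bessel}, applied to $I/\sqrt T$ and $X$, gives~(\ref{eq:Y2}).
By Lemma~\ref{Lem:matrix}, $T=n^2+1$, $S=nP+Q$ and $X\in\Span\{P,Q\}$.
Since $S$ determines $P$ and $X$ was arbitrary, $\cK=\Span\{P,Q\}$.

(Case 2)
We show that this case is impossible.
Here $\max_W\bra WU\ket W<v(U)$, where $W$ ranges over the unitaries.
By continuity, the same holds for all $U'\in\cU$ near $U$.
A channel attaining $v(U')$ is then nonunitary,
so $U'$ belongs to a degenerate pair and $v(U')\le T$.

Fix a channel attaining $v(U)$.
In the rest of the proof $J$, $E_i$, $r_i$ and $Y_i$ refer to this channel,
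so $k\ge2$ and all $r_i$ are positive.
For $U'$ near $U$ we have $\Tr JU'\le v(U')\le\Tr JU$.
Since $\cU$ is convex, $U$ maximizes the linear function $\Tr JU'$ on all of $\cU$.
The duality~(\ref{eq:dual}) with $A$ and $B$ exchanged
gives a Hermitian $H$ with $(I\otimes H)U=JU$.
Applying both sides to $\ket{E_i}$ gives
\begin{equation}\label{eq:intertwine}
HE_iS=r_iE_i .
\end{equation}
Moreover, $\sum_i\|E_i\|^2=d$, and $\sum_i\|Y_i\|^2\le d$ by~(\ref{eq:basic}).
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\sum_i\sqrt{r_i}=\sum_i\Tr E_i^\dagger Y_i\le d .
\end{equation}

Suppose that $r_1>n^2$.
Then $r_i<1<r_1$ for $i\ge2$.
Since $E_1$ and $Y_1$ are contractions,
$n<\Tr E_1^\dagger Y_1\le\rank E_1$, so $E_1$ is invertible.
By~(\ref{eq:intertwine}), $H=r_1E_1S^{-1}E_1^{-1}$ is invertible too.
Thus $U=(I\otimes H^{-1})JU$ has rank at most $k$,
and Lemma~\ref{Lem:Bessel} gives $\sum_iY_iY_i^\dagger=I$.

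Let $\nu$ be the smallest eigenvalue of $S$,
and let $b$ be a unit vector with $Hb=(r_1/\nu)b$.
The adjoint of~(\ref{eq:intertwine}) gives
\[
SE_i^\dagger b=(\nu r_i/r_1)\,E_i^\dagger b .
\]
For $i\ge2$ the factor is smaller than $\nu$, so $E_i^\dagger b=0$.
Hence $1=\|Y_1^\dagger b\|^2\le\nu^2/r_1$, and
\[
T\ge d\nu\ge d\sqrt{r_1}\ge\sqrt{r_1}\sum_i\sqrt{r_i}>\sum_ir_i=T,
\]
which is absurd.

Therefore $x=\sqrt{r_1}\le n$.
By~(\ref{eq:CS}), $T\le xd$, so $x>1$. Also by~(\ref{eq:CS}),
\begin{align*}
n^2+1\le T&\le x^2+\Big(\sum_{i\ge2}\sqrt{r_i}\Big)^2\\
&\le x^2+(d-x)^2\le n^2+1 .
\end{align*}
Equality throughout forces $k=2$, $r_1=n^2$ and $r_2=1$.
Then~(\ref{eq:CS}) is an equality, so $Y_i=E_i$ for $i=1,2$.
This means that $E_1S=nE_1$ and $E_2S=E_2$, and so $E_1E_2^\dagger=0$.
Further, $E_1E_1^\dagger+E_2E_2^\dagger$ is at most $I$ and has trace $d$,
so it equals $I$.
Hence $E_1+E_2$ is a unitary in $\cK$, contrary to the assumption of Case~2.
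\end{proof}

One message lower, a weaker restriction on the channel remains.

\begin{Prop}\label{Prop:rank}
Let $d\ge3$, and let $\cN$ be a qudit channel with $\Upsilon(\cN)\ge(d-1)^2$.
Then $\cN$ acts as an isometry on some subspace of dimension $d-1$,
or $\dim K\le3$.
\end{Prop}
\begin{proof}
Take a feasible pair with $T\ge n^2$.
If $S$ is singular, Lemma~\ref{Lem:Bessel} forces $T=n^2$, $S=nP$,
and $Y_i^\dagger Y_i=P$ whenever $r_i>0$.
Since $\sum_i\|Y_i\|^2\le d<2n$, only $r_1$ is positive.
So $E_iP=0$ for $i\ge2$, which is the first alternative.

Now let $S>0$.
Let $\nu\le\mu$ be its two smallest eigenvalues,
and let $Q$ project onto an eigenvector for $\nu$.
From $S\le\sqrt T\,I$ we get $2\mu\ge T-(n-1)\sqrt T\ge n$.
By~(\ref{eq:basic}),
\[
\sum_i\frac{r_i}T\|Y_iP\|^2=\frac{\Tr S^2P}T
\ge\frac{(T-\nu)^2}{nT}>n-\frac{2\nu}n .
\]
Hence $\|Y_lP\|^2>n-2\nu/n$ for some $l$.
Let $b$ be a unit vector orthogonal to the range of $Y_lP$,
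and put $R=I-bb^\dagger$.
Since $\sum_i\|RY_i\|^2\le n$ and $\|RY_l\|\ge\|Y_lP\|$,
we have $\sum_{i\ne l}\|RY_i\|^2<2\nu/n$.

The operators $Z_i=Y_iS^{-1/2}$ are Hilbert--Schmidt orthonormal, so
\begin{align*}
k-1&=\sum_{i\ne l}\big(\|RZ_i\|^2+\|b^\dagger Z_iP\|^2+\|b^\dagger Z_iQ\|^2\big)\\
&<2/n+1/\mu+1\le1+4/n\le3 .
\end{align*}
We used~(\ref{eq:basic}) for the middle term
and Bessel's inequality for the last one.
Thus $k\le3$.
\end{proof}

\section{Comparison with the entanglement-assisted classical capacities}
\label{sec:main}

\subsection{Qubit channels with arbitrary error}

Let $\PE(\cN,M)$ and $\PQ(\cN,M)$ be the optimal probabilities
of correctly transmitting one of $M$ equiprobable messages by one use of $\cN$,
with shared entanglement and with QNS correlations, respectively.
It is known~\cite{LM15,WXD18} (see also Eqs.~(44) and~(45) of Ref.~\cite{OB25}) that
\begin{equation}\label{eq:PQ}
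\PE(\cN,M)\le\PQ(\cN,M)=\max\Tr JU,
\end{equation}
where the maximum is over states $\rho$ and operators $U$
with $0\le U\le\rho\otimes I$ and $\Tr_AU=I/M$.

Let $\sigma_0=I$, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices.
Unitaries at the input and output change neither probability.
They bring any qubit channel to the form~\cite{KR01}
\[
\cN(I)=I+2C,\qquad \cN(\sigma_j)=\lambda_j\sigma_j\quad(j=1,2,3),
\]
where $\Tr C=0$ and $\lambda_1\ge\lambda_2\ge|\lambda_3|$.
The nonunital part $C$ turns out to play no role.
A similar reduction to the numbers $\lambda_j$ appears in Ref.~\cite{BL26}
for the diamond distance from a qubit channel to the constant channels.

\begin{Thm}\label{Thm:qubit}
For every qubit channel $\cN$ and every $M\ge2$,
both $\PE(\cN,M)$ and $\PQ(\cN,M)$ are equal to
\[
\begin{cases}
(1+\lambda_1)/2, & M=2,\\
(2+2\lambda_1+\lambda_2+\lambda_3)/6, & M=3,\\
(1+\lambda_1+\lambda_2+\lambda_3)/M, & M\ge4.
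\end{cases}
\]
One maximally entangled pair of qubits attains this value.
\end{Thm}
\begin{proof}
Let $\Lambda=\lambda_1+\lambda_2+\lambda_3$, $p_0=(1+\Lambda)/4$,
and $p_j=(1+2\lambda_j-\Lambda)/4$ for $j=1,2,3$. Then
\begin{gather*}
\cN(X)=\sum_{j=0}^3p_j\sigma_jX\sigma_j+(\Tr X)\,C,\\
J=\sum_{j=0}^3p_j\ket{\sigma_j}\bra{\sigma_j}+I\otimes C .
\end{gather*}
The ordering of the $\lambda_j$ gives $p_0\ge p_1\ge p_2\ge p_3$,
and $4p_j=\bra{\sigma_j}J\ket{\sigma_j}\ge0$.
The three values in the statement are $p_0+p_1$, $p_0+p_1/3$ and $4p_0/M$.

Let $(U,\rho)$ be feasible in~(\ref{eq:PQ}),
and put $u_j=\bra{\sigma_j}U\ket{\sigma_j}$.
Then $0\le u_j\le\Tr\rho=1$ and $\sum_ju_j=2\Tr U=4/M$.
Since $\Tr[(I\otimes C)U]=\Tr C/M=0$, we have $\Tr JU=\sum_jp_ju_j$.
This sum is largest when $u_0,u_1,\dots$ are filled in order.
So the stated values are upper bounds on $\PQ$.

For the lower bound we use dense coding~\cite{BW92}.
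The sender applies $\sigma_a$ to one half of the pair and sends it,
and the receiver measures in the basis $\{\ket{\sigma_b}/\sqrt2\}$.
Since $\Tr C=0$, outcome $b$ has probability $p_{a\oplus b}$,
where $\oplus$ is bitwise addition.

For $M=2$, use $a\in\{0,2\}$, and decode $b\in\{0,1\}$ as $0$ and $b\in\{2,3\}$ as $2$.
For $M=3$, use $a\in\{0,1,2\}$, and decode $b$ as $\min\{b,2\}$.
For $M\ge4$, assign the four values of $a$ to four of the messages,
and decode $b$ as itself.
These codes succeed with probabilities $p_0+p_1$, $p_0+p_1/3$ and $4p_0/M$.
\end{proof}

\begin{Cor}\label{Cor:eps}
For a qubit channel and any $0\le\varepsilon<1$,
the largest number of equiprobable messages that one use can carry
with average error at most $\varepsilon$
is the same under QNS assistance and under entanglement assistance.
\end{Cor}

\begin{Rem}\label{Rem:qubit}
The case $\varepsilon=0$ is the equality proved in Ref.~\cite{PL16}.
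Its statement on nonunital channels, that $\MQ=1$, also follows.
Indeed, if $\MQ\ge2$, then $p_2=p_3=0$.
Since $J\ge0$, we get $0=J\ket{\sigma_3}=\ket{C\sigma_3}$, so $\cN$ is unital.
Its capacity is $2$ if $p_1>0$, and $4$ if $p_1=0$.
\end{Rem}

\subsection{Qudit channels with zero error}

We use the following fact from Ref.~\cite{DSW13}:
$\ME(\cN)$ depends only on the noncommutative graph
$\cG=\Span\{E_i^\dagger E_j\}$.
In particular, if $\cG$ is the full matrix algebra,
as it is for a constant channel, then $\ME(\cN)=1$.
The same then holds for all tensor powers of $\cN$.

In the two constructions below, $d\ge3$ and $Q=\ket d\bra d$.
For $0<\kappa<n$, let $\cN_\kappa$ have the Kraus operators
$\sqrt{1-\kappa/d}\,P$, $Q/\sqrt d$ and $F_j/\sqrt d$, where
\[
F_j=\ket j\bra d+\sqrt\kappa\,\ket d\bra j\qquad(1\le j\le n).
\]
This is a channel, because $\sum_jF_j^\dagger F_j=nQ+\kappa P$.

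\begin{Prop}\label{Prop:family}
Let $d\ge3$. The noncommutative graph of $\cN_\kappa$ is the full matrix algebra.
For each integer $m$ with $2\le m\le d(d-2)$,
there is a $\kappa$ such that $\Upsilon(\cN_\kappa)=m$.
\end{Prop}
\begin{proof}
The graph contains $Q$, $QF_j=\sqrt\kappa\ket d\bra j$,
$F_i^\dagger F_j=\delta_{ij}Q+\kappa\ket i\bra j$, and their adjoints.
These span all matrices.

In Lemma~\ref{Lem:SDP} substitute $\rho=S^\top/T$ and $L=\rho\otimes I-U/T$.
Then $1-1/\Upsilon$ is the largest $w$ such that
$0\le L\le\rho\otimes I$ and $\Tr_AL=wI$
for some state $\rho$ and some $L$ supported on $K^\perp$.
For $\cN_\kappa$, the space $K^\perp$ is the direct sum of
the traceless matrices $X=PXP$ and the span of
\[
G_j=\sqrt\kappa\,\ket j\bra d-\ket d\bra j\qquad(1\le j\le n).
\]

The problem is invariant under $X\mapsto OXO^\top$,
where $O=O'\oplus1$ and $O'$ is a real orthogonal $n\times n$ matrix.
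The element $O'=-I$ acts on the two summands with opposite signs,
and the group acts irreducibly on the second one.
After averaging over the group we may assume
\[
\rho=sP+tQ,\qquad L=L_0+y\sum_j\ket{G_j}\bra{G_j}.
\]
Here $s,t\ge0$, $ns+t=1$, the operator $L_0$ is supported on the first summand,
and $\Tr_AL_0=xP$.

The values of $x$ and $y$ compatible with $0\le L\le\rho\otimes I$ are exactly
\[
0\le x\le\frac{s(n^2-1)}n,\qquad 0\le y\le\frac{st}{t+\kappa s}.
\]
Since $\Tr_AL=(x+\kappa y)P+nyQ$, we need $y=w/n$ and $x=w(1-\kappa/n)$. Hence
\[
1-\frac1{\Upsilon(\cN_\kappa)}
=\max_{s,t}\,\min\Big\{\frac{nst}{t+\kappa s},\ \frac{s(n^2-1)}{n-\kappa}\Big\}.
\]

The right side is continuous in $\kappa\in(0,n)$.
At $\kappa=n/2$ it is at most $2nst\le1/2$, so $\Upsilon\le2$ there.
For fixed $t>0$, the minimum tends to $(1-t)(1-1/n^2)$ as $\kappa\to0$.
Thus $\Upsilon(\cN_\kappa)>n^2-1=d(d-2)$ for small $\kappa$,
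and the intermediate value theorem finishes the proof.
\end{proof}

\begin{Prop}\label{Prop:diag}
For each $d\ge3$ there is a qudit channel with
$\Upsilon\ge(d-1)^2$ and $\ME\le(d-2)^2+2<(d-1)^2$.
\end{Prop}
\begin{proof}
For small $\vartheta>0$ take the Kraus operators
\[
\diag(1,\dots,1,\cos\vartheta,0),\quad \diag(0,\dots,0,\sin\vartheta,1).
\]
The graph is spanned by three mutually orthogonal projections $\Pi_j$,
of ranks $n-1$, $1$ and $1$.
The channel with Kraus operators $\Pi_j$ has the same graph,
and its Choi matrix satisfies $J\le I\otimes\sum_j(\Tr\Pi_j)\Pi_j$.
Every feasible pair for it therefore has $T=\Tr JU\le(n-1)^2+2$.
This bounds $\ME$ for both channels.

For the first channel, let $\theta=n^2/(n^2+1)$ and $S=\theta(nP+Q)$,
so that $\Tr S=n^2$.
Let $X_1,X_2$ be obtained from the two Kraus operators
by the Gram--Schmidt process for $\langle\cdot,\cdot\rangle_S$,
and put $U_0=\sum_i\ket{X_iS}\bra{X_iS}$.
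Then $0\le U_0\le S^\top\otimes I$, and $U_0$ satisfies~(\ref{eq:cons2}).
The matrix $\Tr_AU_0$ is diagonal and tends to $\theta I$ as $\vartheta\to0$.
So for small $\vartheta$,
\[
I-\Tr_AU_0=\diag(c_1,\dots,c_d),\qquad 0\le c_b\le1 .
\]

For each $b$ choose $a_b\in\{1,2\}$ with $a_b\ne b$.
The orthonormal vectors $\ket{a_b}\ket b$ are orthogonal to the support of $U_0$,
and they are eigenvectors of $S^\top\otimes I$ with eigenvalue $\theta n>1$.
Hence $U=U_0+\sum_bc_b\ket{a_b}\bra{a_b}\otimes\ket b\bra b$
and $S$ form a feasible pair.
\end{proof}

We can now prove the main theorem.

\begin{Thm}\label{Thm:main}
Let $d\ge2$, and consider channels with $d$-dimensional input and output.
\begin{enumerate}
\item[(i)] The values taken by $\MQ$ are exactly $1,2,\dots,(d-1)^2+1$ and $d^2$.
\item[(ii)] If $\MQ(\cN)>(d-1)^2$, then $\cN$ is unital and $\ME(\cN)=\MQ(\cN)$.
\item[(iii)] For each integer $m$ with $2\le m\le(d-1)^2$,
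some channel has $\ME<\MQ=m$.
If $m\le d(d-2)$, it can be chosen with $\ME=1$ for all its tensor powers.
\item[(iv)] If $d\ge4$ and $\ME(\cN)=1$, then $\MQ(\cN)\le d(d-2)$.
\end{enumerate}
\end{Thm}
\begin{proof}
For $d=2$, parts (i) and (ii) follow from Theorem~\ref{Thm:qubit}
and Remark~\ref{Rem:qubit}, and the other parts are empty. Let $d\ge3$.

(ii) A unitary channel has $\ME\ge d^2$ by dense coding,
and $\Upsilon\le d^2$ by Lemma~\ref{Lem:Bessel}.
If $\cN$ is nonunitary and $\MQ(\cN)>n^2$,
then Theorem~\ref{Thm:gap} gives $\MQ(\cN)=n^2+1$,
and the Kraus operators have the form $W(\alpha_iP+\beta_iQ)$
with $\sum_i|\alpha_i|^2=\sum_i|\beta_i|^2=1$.
Every channel of this form is unital,
and acts as $W$ on the range of $P$ and on the range of $Q$.
Dense coding on the first subspace carries $n^2$ messages,
and the input $Q$ carries one more. So $\ME(\cN)=n^2+1$.

(iii) Proposition~\ref{Prop:family} covers $m\le d(d-2)=n^2-1$.
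The channel in Proposition~\ref{Prop:diag} has $\ME<n^2\le\MQ$,
and so $\MQ=n^2$ by (ii).

(i) A constant channel gives $1$, and (iii) gives $2,\dots,n^2$.
The channel with Kraus operators $P$ and $Q$ gives $n^2+1$,
and the identity channel gives $d^2$.
Theorem~\ref{Thm:gap} excludes all other values.

(iv) Suppose that $\MQ(\cN)\ge n^2$.
In the first alternative of Proposition~\ref{Prop:rank},
dense coding gives $\ME(\cN)\ge n^2$.
In the second, $\dim\cG\le9<d^2$,
and we use a known argument~\cite{Duan09,DSW13}.
Choose a Hermitian $D$ orthogonal to $\cG$ with $\Tr|D|=1$,
and a unitary $V$ with $V|D|=D$.
The parties share a purification of $|D|$,
and the sender applies $I$ or $V$ before using the channel.
The two final states are orthogonal, because $\Tr E_i^\dagger E_jD=0$ for all $i,j$.
Thus $\ME(\cN)\ge2$ in either case.
\end{proof}

\begin{Cor}\label{Cor:nonunital}
Every nonunital qudit channel has $\ME\le\MQ\le(d-1)^2$,
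and every nonunitary one has $\ME\le\MQ\le(d-1)^2+1$.
\end{Cor}

\begin{Rem}
Shared entanglement already attains both bounds.
The channel with Kraus operators $P$ and $\ket1\bra d$ attains the first,
and the channel with Kraus operators $P$ and $Q$ attains the second.
\end{Rem}

\section{Conclusion}
\label{sec:conclusion}

For channels with input and output of dimension $d$,
we have found all values of $\MQ$ and decided which of them force $\ME=\MQ$.
The qubit theorem of Ref.~\cite{PL16} is the case
in which the range $2\le m\le(d-1)^2$ of exceptional values is empty.
For qubit channels and equiprobable messages,
the one-shot equality holds at every error probability.

For example, a qutrit channel has $\MQ\in\{1,2,3,4,5,9\}$,
and the two capacities can differ precisely at $2$, $3$ and $4$.
As a second example, the qubit amplitude damping channel
with transmissivity $\eta<1$ is nonunital, so its zero-error capacity $\MQ$ is $1$.
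It has $(\lambda_1,\lambda_2,\lambda_3)=(\sqrt\eta,\sqrt\eta,\eta)$,
and Theorem~\ref{Thm:qubit} shows that with either resource
it carries two bits with optimal success probability $(1+\sqrt\eta)^2/4$.

Some questions remain open.
Theorem~\ref{Thm:main} shows that the largest value of $\MQ$
compatible with $\ME=1$ is $d(d-2)$ when $d\ge4$.
For $d=3$ we have shown only that it is $3$ or $4$.
By the proof of part~(iv), the undecided case is $\dim K=3$.
We have also not determined the corresponding thresholds
when the input and output dimensions differ.

\end{document}
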